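# Beyond the ABC Inequality: The Exact Noise-Growth Threshold for the Convergence of Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Li, Yu and Wang (2024) analyzed Adam with $\eta_t\propto t^{-1/2-\delta}$ and $\beta_{2,t}=1-t^{-\gamma}$ under the ABC inequality. That condition lets the second moment of the stochastic gradient grow linearly in the function gap. Stochastic gradient descent (SGD) can diverge under any larger power.

We determine exactly which powers Adam tolerates with the same untuned schedules. Suppose that $f$ is smooth and the second moment is at most $A(1+f-f^*)^q$. The threshold is
$$q^*=1+\frac1{\gamma-2\delta}\ \ge\ 2 .$$
For $\gamma>1$, almost sure convergence of the gradients to zero is guaranteed if and only if $q\le q^*$. For $0<\delta<1/2$, convergence in $L_1$ is guaranteed if and only if $q<q^*$, and it then holds in every $L_p$. Below the threshold we also reduce the dependence of the sample complexity on the failure probability $s$ from $s^{-2}$ to $s^{-1/2}$, with no logarithm of $1/s$. The results extend to generalized smooth objectives.

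## 1 Introduction

Adam (Kingma and Ba, 2015) is usually run without knowledge of the smoothness or the noise level of the problem. Jin et al. (2024) gave three guarantees in this setting: a sample complexity bound, almost sure convergence of the gradient at the last iterate, and $L_1$ convergence. They assume $L$-smoothness and the ABC inequality, which are standard for SGD (Khaled and Richtárik, 2023).

These assumptions exclude basic stochastic oracles. The second moment of a score-function gradient estimator, for example, grows like the square of the loss. Adam's normalization keeps each step bounded under such noise, but it also biases the step, and the bias can point uphill. We ask how fast the noise may grow before this bias destroys convergence.

We find the exact exponent $q^*$ and describe three regimes for smooth objectives.

1. **Below $q^*$**, all three guarantees hold in stronger forms. The averaged squared gradient is bounded in $L_2$. The last-iterate gradient converges in every $L_p$, although the noise has only two moments.
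2. **At $q^*$**, almost sure convergence survives, but a moment of any prescribed positive order can diverge.
3. **Above $q^*$**, Adam can diverge on a one-dimensional quadratic with probability arbitrarily close to one.

The precise parameter ranges are in Section 3. Table 1 compares these results with the closest work.

**Table 1.** Guarantees under second-moment assumptions. The fourth column is the dependence on $s$ of the bound on the averaged squared gradient.

| Reference | Noise | Hyperparameters depend on | Confidence | Last iterate |
|---|---|---|---|---|
| Jin et al. (2024) | ABC ($q=1$) | nothing | $s^{-2}$ | a.s. and $L_1$, for $\gamma>1$ |
| Jin et al. (2026a) | bounded variance | horizon, problem | $s^{-1/2}\,\mathrm{polylog}(1/s)$ | – |
| Jin et al. (2026b) | any polynomial growth | horizon, problem, $s$ | $s^{-1/2}\,\mathrm{polylog}(1/s)$ | – |
| **This paper** | $q<q^*$ (sharp) | nothing | $s^{-1/2}$ | every $L_p$ for $\delta>0$; a.s. for $\gamma>1$, also at $q=q^*$ |

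### 1.1 Related Works

**Bounded Stochastic Gradients and Bounded Variance:** Zou et al. (2019) and Défossez et al. (2022) obtain rates when the stochastic gradients are bounded in $L_2$ and almost surely, respectively. Under bounded variance, Jin et al. (2026a) obtain $\widetilde{\mathcal O}((sT)^{-1/2})$ with $\beta_2=1-1/T$. We borrow their use of stopping times and high moments of self-normalized sums. Localization of Adam by stopping also appears in Li et al. (2023b).

**The ABC Inequality:** Jin et al. (2024) is the work we improve, and we keep its algorithm and schedules. Our sample complexity and moment convergence theorems are stronger than theirs even when $q=1$.

**Faster Noise Growth:** The closest later work is Jin et al. (2026b). They allow arbitrary polynomial noise growth and curvature that may grow superlinearly in the gradient norm, and they track the dimension explicitly. Their algorithm uses a known horizon and a step size chosen small enough for the problem and the confidence level. With such tuning, no threshold on $q$ arises. Time-varying $\beta_2$ and last iterates are outside their scope. Our question is whether one infinite run, with an arbitrary step size prefactor, is stable.

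Our counterexample uses an oracle that usually has the wrong sign and is made unbiased by a rare large value. This device goes back to Reddi et al. (2018), and a state-dependent version appears in Jin et al. (2026b, Proposition 4.2).

## 2 Preliminaries

### 2.1 Adam

**Algorithm 1 (Adam).** Fix $w_1\in\mathbb R^d$, $\beta_1\in[0,1)$, $v>0$ and $\mu>0$. Set $m_0=0$ and $v_0=v\mathbf 1$. For $t\ge1$, receive a stochastic gradient $g_t$ at $w_t$ and compute
$$v_t=\beta_{2,t}v_{t-1}+(1-\beta_{2,t})g_t^{\circ2},\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,$$
$$h_t=\frac{\eta_t}{\sqrt{v_t}+\mu},\qquad w_{t+1}=w_t-h_t\circ m_t .$$

Vector operations are coordinatewise. We write $\mathscr F_t=\sigma(g_1,\dots,g_t)$, $\mathbb E_t=\mathbb E[\,\cdot\mid\mathscr F_{t-1}]$ and $\nabla_t=\nabla f(w_t)$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_p$ is the $L_p$ norm of a random variable.

### 2.2 Assumptions

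**Assumption 2.1 (Lower Bound).** The function $f$ is differentiable and $f\ge f^*$. We put $F=1+f-f^*$.

**Assumption 2.2 (Smoothness of Order $\rho$).** For some $L>0$ and $\rho\in[0,1]$, and for all $w,w'$,
$$\|\nabla f(w)-\nabla f(w')\|\le L\max_{x\in[w,w']}F(x)^\rho\,\|w-w'\|.$$

**Assumption 2.3 (Noise Growth of Order $q$).** For some $A>0$ and $q\ge0$, and for all $t$,
$$\mathbb E_tg_t=\nabla_t,\qquad \mathbb E_t\|g_t\|^2\le\sigma_t^2:=A\,F(w_t)^q .$$

The case $\rho=0$ is $L$-smoothness. Curvature bounds in terms of the loss are studied, for example, by Vaswani et al. (2026). The case $\rho=1$ includes all lower-bounded $C^2$ functions with $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$. This follows from the inequality $\|\nabla f\|^2\le2(L_0+2L_1\|\nabla f\|)(f-f^*)$ of Li et al. (2023a).

### 2.3 Comparison with Prior Stochastic Gradient Assumptions

**The ABC Inequality.** This condition reads $\mathbb E_t\|g_t\|^2\le A_0(f(w_t)-f^*)+B_0\|\nabla_t\|^2+C_0$. For $L$-smooth $f$, Lemma B.1 shows that it is the case $q=1$.

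For SGD the exponent cannot be raised. Let $q>1$, $f(w)=w^2/2$ and $g_t=w_t+z_t|w_t|^q$, where the $z_t$ are independent random signs. With step sizes $\eta_t=\eta t^{-1/2-\delta}$, SGD satisfies
$$|w_{t+1}|\ge(\eta_t|w_t|^{q-1}-1-\eta)|w_t|.$$
If $|w_1|$ is large, induction gives $|w_t|\ge2^{t-1}|w_1|$ on every path. This is the familiar instability of explicit schemes (Hutzenthaler et al., 2011).

**Score-Function Estimators.** Let $\phi\ge0$ be $L$-smooth and $z\sim N(0,I_d)$. Then $f(w)=\mathbb E\phi(w+z)$ is $L$-smooth, and $g=\phi(w+z)z$ is unbiased for $\nabla f(w)$. We have $|f-\phi|\le Ld/2$ and $\phi(x)\le2\phi(x')+L\|x-x'\|^2$. Hence $\mathbb E\|g\|^2$ has exact order $F(w)^2$ when $F(w)$ is large. Our assumptions hold with $\rho=0$ and $q=2$, while ABC fails whenever $\phi$ is unbounded.

**Two-Layer Networks.** Consider a two-layer network on a finite data set, with squared loss and a positive $\ell_2$ penalty on all weights. Let the activation be $C^2$ with bounded first and second derivatives. The weights, the residuals, and the first two derivatives of the network output are all $\mathcal O(F^{1/2})$. The Hessian and the sample gradients are therefore $\mathcal O(F)$, which gives $\rho=1$ and $q=2$.

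### 2.4 Hyperparameter Settings

Throughout,
$$\eta_t=\frac{\eta}{t^{1/2+\delta}},\qquad\beta_{2,1}=1-\alpha_0,\qquad\beta_{2,t}=1-t^{-\gamma}\quad(t\ge2),$$
where
$$\eta>0,\qquad\alpha_0\in(0,1),\qquad0\le\delta\le\tfrac12,\qquad1\le\gamma\le1+2\delta,\qquad(\gamma,\delta)\ne(1,\tfrac12).$$
These are the schedules of Jin et al. (2024), with a free prefactor $\eta$. Their proofs also need $\alpha_0>0$, and none of their theorems covers the excluded pair.

Define
$$\kappa=\frac{1+2\delta-\gamma}{2}\in[0,\tfrac12),\qquad\lambda=\frac12-\kappa,\qquad\nu=\frac{1-\rho}2 .$$
**When $\rho=1$ we require $\kappa>0$.** The threshold is
$$q^*=2+\frac{2\kappa\nu}{\lambda}=1+\rho+\frac{1-\rho}{\gamma-2\delta}.$$
Our moment bounds use the condition
$$q<q^*,\qquad\text{or}\qquad\rho=1\ \text{ and }\ q=q^*=2. \tag{S}$$

The letters $C,c$ denote positive constants. They may depend on $d,L,\rho,A,q,F(w_1)$, the hyperparameters, and the moment order $p$ under discussion. Outside Appendix D, they depend on $\mu$ only through an upper bound, so they contain no factor $1/\mu$.

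## 3 Theoretical Results

Assumptions 2.1–2.3 and the settings of Section 2.4 are in force from now on. Let
$$G_T=\frac1T\sum_{t=1}^T\|\nabla f(w_t)\|^2 .$$

### 3.1 Non-Asymptotic Sample Complexity

**Theorem 3.1 (Sample Complexity).** Under (S), for every $T\ge1$,
$$\big(\mathbb E\,G_T^2\big)^{1/2}\le C\,\mathcal R_T,\qquad
\mathcal R_T=\begin{cases}T^{-1/2+\delta},&\delta>0,\\[2pt] T^{-1/2}(\ln eT)^{(2+q)/(2-2\rho)},&\delta=0.\end{cases}$$
Consequently, for every $s\in(0,1)$, we have $G_T\le Cs^{-1/2}\mathcal R_T$ with probability at least $1-s$.

For $\rho=0$ and $q=1$, this changes the bounds of Jin et al. (2024, Theorem 3.1) as follows:
$$\frac{1}{s^2T^{1/2-\delta}}\ \longrightarrow\ \frac{1}{\sqrt s\,T^{1/2-\delta}}\quad(\delta>0),\qquad\quad
\frac{\ln^2T}{s^2\sqrt T}\ \longrightarrow\ \frac{\ln^{3/2}T}{\sqrt{sT}}\quad(\delta=0).$$
Their statement also lists the case $\gamma>1$, $\delta=0$, which their constraint $\gamma\le1+2\delta$ excludes.

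**Remark 1.** For $\gamma>1$ and $\delta<1/2$, the factor $s^{-1/2}$ cannot be replaced by $o(s^{-1/2})$; see Appendix D.2. Jin et al. (2026b, Proposition 4.1) prove the analogous obstruction for their schedule.

### 3.2 Asymptotic Convergence

**Theorem 3.2 (Almost Sure Convergence).** Let $\gamma>1$ and $q\le q^*$. Almost surely,
$$\sup_tf(w_t)<\infty,\qquad\nabla f(w_t)\to0,\qquad G_T=o(T^{-1/2+\delta}).$$

**Theorem 3.3 (Convergence in Every $L_p$).** Let $\delta>0$ and assume (S). For every $p\in[1,\infty)$,
$$\mathbb E\sup_tF(w_t)^p\le C,\qquad\mathbb E\|\nabla f(w_t)\|^p\to0 .$$

The corresponding result of Jin et al. (2024) is the case $p=1$, $q=1$, $\rho=0$, $\gamma>1$.

### 3.3 Sharpness of the Threshold

**Theorem 3.4 (Sharpness).** Fix $\rho$ and any hyperparameters allowed in Section 2.4. The following behaviors occur for one-dimensional problems that satisfy Assumptions 2.1–2.3, with an oracle $g_t=\mathsf G(w_t,z_t)$ driven by i.i.d. samples. For $\rho=0$ the objective is $f(w)=1+w^2$.

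(a) Let $q>q^*$. For every $s\in(0,1)$ there is a problem on which $|f'(w_t)|\to\infty$ with probability at least $1-s$.

(b) Let $q=q^*$, $\rho<1$ and $\delta<1/2$. For every $p>0$ there is a problem on which $\mathbb E|f'(w_t)|^p\to\infty$ and $\mathbb E\,G_T^p\to\infty$.

Thus the range of $q$ in Theorem 3.2 is exact. For $\delta<1/2$, so is the range (S) in Theorems 3.1 and 3.3. In the setting of (b), no bound $G_T\le Cs^{-b}$ with a fixed exponent $b$ can hold for all problems, $T$ and $s$, since it would bound the moments of order $p<1/b$.

## 4 Framework for Analyzing Adam

This section states the main steps. Their proofs are in the appendices.

### 4.1 Key Properties of Adaptive Learning Rates

Let $\pi_t=\prod_{j\le t}\beta_{2,j}$ and $\omega_t=(1-\beta_{2,t})/\pi_t$. Define
$$V_{t,i}=\frac{v_{t,i}}{\pi_t}=v+\sum_{j\le t}\omega_jg_{j,i}^2,\qquad
r_{t,i}=\frac{(1-\beta_{2,t})g_{t,i}^2}{v_{t,i}}=1-\frac{V_{t-1,i}}{V_{t,i}}\in[0,1).$$
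We write $\bar r_{t,i}=\mathbb E_tr_{t,i}$, $r_t=\sum_ir_{t,i}$ and $\bar r_t=\sum_i\bar r_{t,i}$. The predictable step size is
$$h^0_{t,i}=\frac{\eta_t}{\sqrt{\beta_{2,t}v_{t-1,i}}+\mu}.$$

**Property 1.** For all $t$,
$$(1-r_{t,i})h^0_{t,i}\le h_{t,i}\le h^0_{t,i},\qquad|h_{t,i}g_{t,i}|\le Ct^{-\kappa}\sqrt{r_{t,i}}.$$
For $t\ge2$, we have $0\le1-h_{t,i}/h_{t-1,i}\le1/t+r_{t,i}$.

**Property 2.** For $j\le t$, we have $\omega_t\le C\omega_j$, and in particular $\omega_t\le C$. If $\gamma>1$, then $\sum_t\omega_t\le C$.

### 4.2 Handling the Momentum Term

Put $y_t=h_t\circ m_t$ and $y_0=0$. As in Liu et al. (2020) and Jin et al. (2024), define $u_t=w_t-\frac{\beta_1}{1-\beta_1}y_{t-1}$. Then
$$\Delta_t:=u_{t+1}-u_t=-h_t\circ g_t+e_t,\qquad e_t=\frac{\beta_1}{1-\beta_1}(h_{t-1}-h_t)\circ m_{t-1},\qquad e_1=0 .$$

**Property 3.** We have
$$y_{t,i}^2\le C\sum_{j\le t}\beta_1^{t-j}j^{-2\kappa}r_{j,i}\le Ct^{-2\kappa},\qquad|e_{t,i}|\le C(1/t+r_{t,i})|y_{t-1,i}|,$$
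and $\|\Delta_t\|^2\le Ct^{-2\kappa}(r_t+t^{-2})$. For $m\le n$,
$$\|u_n-u_m\|^2\le Cn^{2\lambda}\Big(1+\sum_{t=m}^{n-1}r_t\Big). \tag{1}$$

Inequality (1) limits how quickly Adam can reach a high level of the loss. A priori growth bounds of this kind were used for AdaGrad by Faw et al. (2022).

### 4.3 Establishing the Approximate Descent Inequality

Let $F_t=F(u_t)$. The bias caused by normalization is measured by
$$\theta_{t,i}=\min\Big\{1,\ \sigma_t\sqrt{\omega_t/V_{t-1,i}}\Big\},\qquad\psi_{t,i}=\mathbb E_t\big[r_{t,i}|g_{t,i}|\big],$$
$$b_t=\sum_i\theta_{t,i}\sqrt{\bar r_{t,i}}\,\min\{|\nabla_{t,i}|,\psi_{t,i}\}.$$
The definition of $r_{t,i}$ and the Cauchy–Schwarz inequality give
$$\bar r_{t,i}\le\theta_{t,i}^2,\qquad\psi_{t,i}\le\sigma_t\sqrt{\bar r_{t,i}},\qquad b_t\le\sigma_t\sum_i\theta_{t,i}\bar r_{t,i}. \tag{2}$$

**Lemma 4.1 (Approximate Descent Inequality).** Almost surely,
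$$F_{t+1}-F_t\le-\tfrac12\zeta_t+M_t+Ct^{-\kappa}b_t+CF_t^{1-\nu}\|\mathbb E_te_t\|+CF_t^{1-2\nu}Q_t,$$
where
$$\zeta_t=\sum_i\min\Big\{h_{t,i},\frac{\eta_t}{\sigma_t}\Big\}\nabla_{t,i}^2,\qquad M_t=\langle\nabla_t,\Delta_t-\mathbb E_t\Delta_t\rangle,\qquad Q_t=\|\Delta_t\|^2+\|y_{t-1}\|^2 .$$

This lemma explains the value of $q^*$ when $\rho<1$. Ignoring logarithms, (1) shows that the loss cannot reach level $R$ before time $R^{\nu/\lambda}$. From that time on, the total bias at this level is at most $R^{q/2-\kappa\nu/\lambda}$. This is too small to double the loss when $q<q^*$.

### 4.4 Deriving the Sample Complexity

Let $D_T=\sum_{t\le T}\zeta_t$. To pass from $D_T$ to $G_T$, we must bound $\mathbb E[D_T^2v_{T,i}]$. Hölder's inequality does not suffice, because $v_{T,i}$ may have no moment of order above one.

We use size-biasing, a classical change of measure (see Lyons et al., 1995). Put $\mathbb P^{(0)}=\mathbb P$ and, for $k\ge1$,
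$$d\mathbb P^{(k)}=Z_k\,d\mathbb P,\qquad Z_k=1+\frac{\|g_k\|^2-\mathbb E_k\|g_k\|^2}{\sigma_k^2}\ \ge\ \frac{\|g_k\|^2}{\sigma_k^2}. \tag{3}$$
This changes the oracle at the single step $k$. Since Adam's steps are bounded, our estimates survive that change uniformly in $k$.

**Lemma 4.2 (Moment Bounds).** Assume (S). Let $H_T=1$ if $\delta>0$, and $H_T=(\ln eT)^{1/(1-\rho)}$ if $\delta=0$. For every $p\ge2$ and $T\ge1$,
$$\sup_{k\ge0}\ \Big\|\max_{t\le T}F_t+D_T\Big\|_{L_p(\mathbb P^{(k)})}\le CH_T .$$

### 4.5 Establishing Asymptotic Convergence

At $q=q^*$ the bias is large enough to double the loss, so the argument above fails. However, a bias of that size requires a chance of a very large stochastic gradient. Once such a gradient occurs, it stays in $V_{t,i}$ and suppresses later bias in that coordinate. We use this to show that a long sequence of doublings is unlikely.

**Lemma 4.3 (Stability at the Threshold).** If $\rho<1$, $\gamma>1$ and $q=q^*$, then $\sup_tF_t<\infty$ almost surely.

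Given stability, Theorems 3.2 and 3.3 follow by comparing gradients over short windows, in the manner of Bertsekas and Tsitsiklis (2000).

## 5 Conclusion

On smooth objectives, untuned SGD is limited to linear growth of the second moment. Adam tolerates growth up to the exponent $q^*\ge2$, and no further. At that exponent, almost sure convergence and convergence in mean separate.

We have not optimized the dependence on the dimension or the logarithmic factor at $\delta=0$. We make no claim of almost sure convergence for $\gamma=1$. Moment convergence remains undecided in the corner $q=q^*$, $\delta=1/2$, $\rho<1$.

## Appendix A Proofs of the Properties

**Proof of Property 1.** The identity $\beta_{2,t}v_{t-1,i}=(1-r_{t,i})v_{t,i}$ gives the comparison with $h^0_{t,i}$. Next,
$$|h_{t,i}g_{t,i}|\le\eta_t(1-\beta_{2,t})^{-1/2}\sqrt{r_{t,i}}\le Ct^{-\kappa}\sqrt{r_{t,i}}.$$
For $t\ge2$,
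$$1-1/t\le\eta_t/\eta_{t-1}\le\sqrt{1-1/t}\le\sqrt{\beta_{2,t}}.$$
Hence $(1-1/t)h_{t-1,i}\le h^0_{t,i}\le h_{t-1,i}$, and the last claim follows from the first. ∎

**Proof of Property 2.** If $\gamma=1$, then $\pi_t=(1-\alpha_0)/t$, so $\omega_t\asymp1$. If $\gamma>1$, then $\pi_t$ decreases to a positive limit, so $\omega_t\asymp t^{-\gamma}$. ∎

**Proof of Property 3.** Since $h_{t,i}$ is nonincreasing,
$$|y_{t,i}|\le(1-\beta_1)\sum_{j\le t}\beta_1^{t-j}|h_{j,i}g_{j,i}|.$$
Jensen's inequality and Property 1 give the first bound on $y_{t,i}^2$. The second uses $t/j\le1+t-j$. The bound on $e_{t,i}$ follows from the last part of Property 1. Together they give $|\Delta_{t,i}|\le Ct^{-\kappa}(\sqrt{r_{t,i}}+1/t)$. Finally, (1) follows from Cauchy–Schwarz and $\sum_{t\le n}t^{-2\kappa}\le Cn^{2\lambda}$. ∎

## Appendix B Lemmas in Probability Theory and Real Analysis

**Lemma B.1.** We have $\|\nabla f\|\le\sqrt{2L}\,F^{1-\nu}$. Hence $\ln F$ and $F^\nu$ are Lipschitz.

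*Proof.* Suppose $a=\|\nabla f(w)\|>0$. Put $\phi(x)=F(w-x\nabla f(w)/a)$ and $L'=LF(w)^\rho$. Until the first zero of $\phi'$, the function $\phi$ decreases, so Assumption 2.2 gives $\phi'(x)\le-a+L'x$. That zero is therefore at least $a/L'$. Integrating gives $0\le\phi(a/L')\le F(w)-a^2/(2L')$. ∎

By Property 3, the points $w_t,w_{t+1},u_t,u_{t+1}$ lie within distance $C$ of one another. Thus $F\asymp F_t$ on their convex hull, and
$$\|\nabla_t\|\le CF_t^{1-\nu},\qquad\sigma_t\le CF_t^{q/2},\qquad|F_{t+1}-F_t|\le CF_t^{1-\nu}\|\Delta_t\|\le CF_t^{1-\nu}. \tag{4}$$

**Lemma B.2.** For all $t$ and $i$,
$$r_{t,i}\le\ln\frac{V_{t,i}}{V_{t-1,i}},\qquad\sum_{j>t}\frac{r_{j,i}}{\sqrt{V_{j-1,i}}}\le\frac2{\sqrt{V_{t,i}}}.$$

*Proof.* The first bound is $1-x\le-\ln x$. Since $1-x\le2(1-\sqrt x)$, the $j$-th summand in the second is at most $2(V_{j-1,i}^{-1/2}-V_{j,i}^{-1/2})$. ∎

The symbol $\mathbb E_t$ always refers to $\mathbb P$. In (3), $Z_k$ is nonnegative and $\mathscr F_k$-measurable, with $\mathbb E_kZ_k=1$. Hence $\mathbb P^{(k)}$ is a probability measure, and $\mathbb P$-almost sure statements remain true under it. For $t\ne k$ and nonnegative $\mathscr F_t$-measurable $X$,
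$$\mathbb E^{(k)}[X\mid\mathscr F_{t-1}]=\mathbb E_tX. \tag{5}$$
Indeed, for $t<k$ the two measures agree on $\mathscr F_t$, and for $t>k$ the density is $\mathscr F_{t-1}$-measurable.

We use two classical inequalities (Burkholder, 1973), valid for $p\ge1$ on any filtered probability space.

- For martingale differences $X_t$, we have $\|\sup_n|\sum_{t\le n}X_t|\|_p\le C_p\|(\sum_tX_t^2)^{1/2}\|_p$.
- For nonnegative $X_t$, we have $\|\sum_t\mathbb E[X_t\mid\mathscr F_{t-1}]\|_p\le C_p\|\sum_tX_t\|_p$.

**Lemma B.3.** Let $X_t$ be adapted, with $|X_t|\le K$ for a deterministic $K$. For $p\ge2$ and every $k$, with norms taken under $\mathbb P^{(k)}$,
$$\Big\|\sup_n\Big|\sum_{t\le n}(X_t-\mathbb E_tX_t)\Big|\Big\|_p\le2K+C_p\Big\|\sum_tX_t^2\Big\|_{p/2}^{1/2}.$$
If also $X_t\ge0$, then $\|\sum_t\mathbb E_tX_t\|_p\le K+C_p\|\sum_tX_t\|_p$.

*Proof.* Removing the index $k$ costs at most $2K$ in the first claim and $K$ in the second. By (5), the classical inequalities apply to the remaining terms. For the first claim use both of them, together with $(X_t-\mathbb E_tX_t)^2\le2X_t^2+2\mathbb E_tX_t^2$. ∎

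## Appendix C Supporting Lemmas and Proofs of the Theorems

### C.1 Proof of Lemma 4.1

Assumption 2.2, the comparison $F\asymp F_t$, and $\|u_t-w_t\|\le C\|y_{t-1}\|$ give
$$F_{t+1}-F_t\le\langle\nabla_t,\Delta_t\rangle+CF_t^\rho Q_t.$$
Here $\rho=1-2\nu$, and
$$\langle\nabla_t,\Delta_t\rangle=M_t-\sum_i\nabla_{t,i}\mathbb E_t[h_{t,i}g_{t,i}]+\langle\nabla_t,\mathbb E_te_t\rangle.$$
The last term is bounded using (4).

Fix $t$ and $i$, and drop these indices. Put $a=|\nabla|$ and
$$\mathcal E=\tfrac12\min\{h,\eta_t/\sigma\}a^2-\nabla\,\mathbb E_t[hg].$$
It remains to prove $\mathcal E\le Ct^{-\kappa}\theta\sqrt{\bar r}\min\{a,\psi\}$.

Since $h^0$ is predictable and $0\le h^0-h\le rh^0$, we have $\nabla\,\mathbb E_t[hg]\ge h^0a(a-\psi)$. Therefore
$$\mathcal E\le h^0a(\psi-a/2).$$
This settles the case $a\ge2\psi$.

Now let $a<2\psi$. Then $a\le2\min\{a,\psi\}$, and $a\le2\sigma\sqrt{\bar r}$ by (2). The last display and $\beta_{2,t}v_{t-1}=\pi_tV_{t-1}$ give
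$$\mathcal E\le h^0\sigma\,a\sqrt{\bar r}\le Ct^{-\kappa}\,\sigma\sqrt{\omega_t/V_{t-1}}\;a\sqrt{\bar r}.$$
The definition of $\mathcal E$ and Property 1 give
$$\mathcal E\le\frac{\eta_ta^2}{2\sigma}+a\,\mathbb E_t|hg|\le Ct^{-\kappa}a\sqrt{\bar r}.$$
The smaller of these two bounds is the required one. ∎

### C.2 Stopped Estimates

Fix $R\ge2$ and a horizon $T$. Put $\ell=1$ if $\delta>0$, and $\ell=\ln eT$ if $\delta=0$. Define
$$\tau_R=\inf\{t:F_t>R\},\qquad I_t=\mathbf 1\{t<\tau_R,\ t\le T\}.$$
The sequence $I_t$ is predictable and nonincreasing. By (4), we may fix $\Lambda_R=CR^{q/2}$ such that $\sigma_t\le\Lambda_R$ for $t<\tau_R$. Set $B_R=\sum_tI_tb_t$ and
$$N_R=\sup_n\Big|\sum_{t\le n}I_tM_t\Big|+R^{1-\nu}\sum_tI_t\|\mathbb E_te_t\|+R^{1-2\nu}\sum_tI_tQ_t .$$
Summing Lemma 4.1 gives, simultaneously for all finite $m\le n\le\tau_R\wedge(T+1)$,
$$F_n-F_m+\frac12\sum_{t=m}^{n-1}\zeta_t\le CN_R+Cm^{-\kappa}\sum_{t=m}^{n-1}b_t. \tag{6}$$

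**Lemma C.1.** For any $q\ge0$ and $p\ge2$, the following hold under $\mathbb P^{(k)}$, with constants independent of $k,R,T,n$.

1. $\|\sum_{t\le n}I_tr_t\|_p\le C\ln(Rn)$. If $\gamma>1$, the bound is $C\ln R$.
2. $\|\sum_{t,i}I_t\theta_{t,i}\bar r_{t,i}\|_p\le C\ln R$ and $\|B_R\|_p\le CR^{q/2}\ln R$.
3. $\|N_R\|_p\le C\big[R^{1-\nu}(\sqrt\ell+\ln R)+R^{1-2\nu}\ell\big]$.

For $\delta>0$, these bounds extend to $T=\infty$ by monotone convergence.

*Proof.* **Part 1.** Let $V'_{n,i}=v+\sum_{t\le n,\,t\ne k}I_t\omega_tg_{t,i}^2$, so that $V'_{n,i}\le V_{n,i}$. For $t\ne k$ we have $I_tr_{t,i}\le\ln(V'_{t,i}/V'_{t-1,i})$. Together with (5), this gives
$$\sum_{t\le n}I_tr_t\le d+\sum_i\ln\frac{V'_{n,i}}v,\qquad\mathbb E^{(k)}V'_{n,i}\le v+\Lambda_R^2\sum_{t\le n}\omega_t. \tag{7}$$
For any integrable $Y\ge1$, Markov's inequality bounds the probability of $\{\ln Y>\ln\mathbb EY+x\}$ by $e^{-x}$. Hence $\|\ln Y\|_p\le\ln\mathbb EY+C_p$. Apply this to $V'_{n,i}/v$ and use Property 2.

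**Part 2.** The sequence $\hat\theta_{t,i}=\min\{1,\Lambda_R/\sqrt{V_{t-1,i}}\}$ is nonincreasing, and $I_t\theta_{t,i}\le C\hat\theta_{t,i}$. Split the times into three groups: those with $V_{t,i}\le\Lambda_R^2$, those with $V_{t-1,i}>\Lambda_R^2$, and at most one other. Lemma B.2 gives the pathwise bound
$$\sum_t\hat\theta_{t,i}r_{t,i}\le\ln_+(\Lambda_R^2/v)+2+1\le C\ln R. \tag{8}$$
Now apply Lemma B.3 to $I_t\theta_{t,i}r_{t,i}$, and then use (2).

**Part 3.** We first claim that $\|\sum_tI_tt^{-2\kappa}r_t\|_p\le C(\ell+\ln R)$. There are three cases.

- If $\kappa>0$, Part 1 on dyadic blocks gives the bound $C\sum_{j\ge0}2^{-2\kappa j}\ln(2^{j+1}R)\le C\ln R$.
- If $\kappa=0$ and $\delta>0$, then $\gamma>1$ and Part 1 applies directly.
- If $\delta=0$, use Part 1 with $n=T$.

Property 3 now gives
$$\Big\|\sum_tI_tQ_t\Big\|_p\le C(\ell+\ln R). \tag{9}$$
This controls the third term of $N_R$. Lemma B.3 with $X_t=I_t\langle\nabla_t,\Delta_t\rangle$ bounds the norm of the first term by $CR^{1-\nu}\sqrt{\ell+\ln R}$.

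For the second term, (2) gives $\bar r_{t,i}|y_{t-1,i}|\le\theta_{t,i}(\bar r_{t,i}+y_{t-1,i}^2)$. Property 3 and Cauchy–Schwarz then yield
$$\sum_tI_t\|\mathbb E_te_t\|\le C\Big(\sum_tI_tQ_t\Big)^{1/2}+C\sum_{t,i}I_t\theta_{t,i}\bar r_{t,i}+C\sum_{t,i}\hat\theta_{t,i}y_{t-1,i}^2 .$$
By Property 3 and the monotonicity of $\hat\theta_{t,i}$, the last sum is at most $C\sum_{j,i}\hat\theta_{j,i}r_{j,i}$. The claim follows from (8), (9) and Part 2. ∎

### C.3 Proof of Lemma 4.2

All probabilities and norms in this proof refer to $\mathbb P^{(k)}$. Write $F_T^*=\max_{t\le T}F_t$. We first show that, for every $p$,
$$\mathbb P^{(k)}(F_T^*>xH_T)\le Cx^{-p}\qquad(x\ge1). \tag{10}$$

**Step 1: the case $\rho<1$.** Here $\nu>0$. By (4), there is a constant $R_0\ge2F_1$ such that
$$R<F_{\tau_R}\le\tfrac32R\quad\text{on }\{\tau_R<\infty\},\qquad\text{for all }R\ge R_0. \tag{11}$$
Since $q<q^*$, we can choose $\xi\in(0,\nu/\lambda)$ with $q/2-1<\kappa\xi$.

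Let $R=xH_T$ with $x\ge2R_0$. Suppose that $\tau_R\le T$, and put $m=\tau_{R/2}$.

If $m\ge R^\xi$, then (11) and (6) with $n=\tau_R$ give
$$R/4\le CN_R+CR^{-\kappa\xi}B_R.$$
If $m<R^\xi$, then the Lipschitz continuity of $F^\nu$ and (1) give
$$R^{2\nu}\le C\|u_m-u_1\|^2\le CR^{2\lambda\xi}\Big(1+\sum_{t\le R^\xi}I_tr_t\Big).$$
Combining the two cases,
$$\mathbf 1\{\tau_R\le T\}\le C\Big[\frac{N_R}R+\frac{B_R}{R^{1+\kappa\xi}}+R^{2\lambda\xi-2\nu}\Big(1+\sum_{t\le R^\xi}I_tr_t\Big)\Big].$$
Note that $H_T^{2\nu}=\ell$. By Lemma C.1, the $L_p$ norm of the right side is at most
$$C\Big[x^{-\nu}+\big(R^{-\nu}+R^{q/2-1-\kappa\xi}+R^{2\lambda\xi-2\nu}\big)\ln R\Big]\le Cx^{-c_0},$$
where $c_0>0$ does not depend on $p$. Since $p$ is arbitrary, (10) follows.

**Step 2: the case $\rho=1$.** Now $\kappa>0$, $q\le2$ and $H_T=1$, and we take $T=\infty$. Put $X_t=F_{t+1}/F_t-1$. Then $c\le1+X_t\le C$ and $|X_t|\le C\|\Delta_t\|$. Also $b_t\le CF_t\bar r_t$ by (2). Lemma 4.1 and Property 3 give
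$$\max\{\mathbb E_tX_t,\ \mathbb E_tX_t^2\}\le C(t^{-\kappa}\bar r_t+a_t),\qquad a_t:=t^{-1-\kappa}+\|y_{t-1}\|^2.$$
Let $Y_t=(1+X_t)^{2p}$. By Taylor's formula, there are constants $c_1,C_1$ with
$$Y_t\ge c_1,\qquad\mathbb E_tY_t\le1+C_1(t^{-\kappa}\bar r_t+a_t).$$
Put $K=2C_1/c_1$, and choose $t_0$ with $Kdt_0^{-\kappa}\le1$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, for $t\ge t_0$ we have
$$\mathbb E_t\big[Y_te^{-Kt^{-\kappa}r_t}\big]\le\mathbb E_tY_t-C_1t^{-\kappa}\bar r_t\le e^{C_1a_t}.$$
By (5), the product
$$U_n=\prod_{t_0\le t<n,\ t\ne k}Y_t\,e^{-Kt^{-\kappa}r_t-C_1a_t}$$
is a nonnegative supermartingale for $(\mathscr F_{n-1})$, starting at $1$.

Let $S_n=\sum_{t<n}t^{-\kappa}r_t$. Property 3 gives $\sum_{t<n}a_t\le C+CS_n$. At most $t_0$ factors $Y_t$ are omitted from $U_n$, and each is bounded. Hence $U_n\ge cF_n^{2p}e^{-C_2S_n}$ for some constant $C_2$.

By (7) and Markov's inequality, outside an event of probability $CR^{-p}$ we have $V'_{2^j,i}\le v4^jR^{2+p}$ for all $i$ and all $j\ge0$. In that case (7) gives
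$$S_{\tau_R}\le d2^{j_0}+C\sum_{j\ge j_0}2^{-\kappa j}(j+1+\ln R)\le C+\frac p{C_2}\ln R,$$
provided $j_0$ is a large enough constant. If also $\tau_R<\infty$, then $U_{\tau_R}\ge cR^p$. The maximal inequality for nonnegative supermartingales bounds the probability of this by $CR^{-p}$. This proves (10).

**Step 3: moments.** Integrating (10), with a larger exponent, gives $\|F_T^*\|_p\le CH_T$.

Let $R_j=2^jH_T$ for $j\ge1$. On $\{F_T^*\le R_j\}$, inequality (6) gives $D_T\le2F_1+CN_{R_j}+CB_{R_j}$. By Lemma C.1, the right side has $L_{2p}$ norm at most $C2^{(2+q)j}H_T$. For $\delta>0$ this is immediate. For $\delta=0$ we have $q<2$ and $\nu>0$, and the norm is at most $CR_j$.

Splitting according to the size of $F_T^*$ and applying Cauchy–Schwarz,
$$\|D_T\|_p\le CH_T\Big(1+\sum_{j\ge2}2^{(2+q)j}\,\mathbb P^{(k)}(F_T^*>R_{j-1})^{1/(2p)}\Big)\le CH_T,$$
where the last step uses (10) with a large enough exponent. ∎

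### C.4 Proof of Theorem 3.1

Let $\sigma_T^*=\max_{t\le T}\sigma_t$. Since $h_{t,i}$ and $\eta_t$ are nonincreasing,
$$T\eta_TG_T\le D_T\Big(\max_i\sqrt{v_{T,i}}+\mu+\sigma_T^*\Big).$$
Lemma 4.2 and (4) give $\mathbb E[D_T^2(1+\mu+\sigma_T^*)^2]\le CH_T^{2+q}$. Next,
$$\max_iv_{T,i}\le\pi_Tv+\sum_{k\le T}\pi_T\omega_k\|g_k\|^2,\qquad\pi_T+\sum_{k\le T}\pi_T\omega_k=1.$$
For each $k\le T$, (3) and Lemma 4.2 give
$$\mathbb E\big[D_T^2\|g_k\|^2\big]\le\mathbb E^{(k)}\big[D_T^2\sigma_k^2\big]\le CH_T^{2+q}.$$
Therefore $\|G_T\|_2\le CH_T^{1+q/2}/(T\eta_T)\le C\mathcal R_T$. Markov's inequality for $G_T^2$ gives the probability bound. ∎

### C.5 Proof of Lemma 4.3

We work under $\mathbb P$, with $T=\infty$. Let $R=2^J$ for a large integer $J$, and put
$$\hat r_{t,i}=\mathbb E_t\big[r_{t,i}\mathbf 1\{|g_{t,i}|>\Lambda_R\}\big].$$

**Step 1: large gradients contribute a bounded amount.** Fix $i$. Let $t'$ be the first time before $\tau_R$ at which $|g_{t,i}|>\Lambda_R$, if there is one. Then $V_{t',i}\ge\omega_{t'}\Lambda_R^2$. Property 2 and Lemma B.2 give, pathwise,
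$$\sum_{t<\tau_R}\theta_{t,i}r_{t,i}\mathbf 1\{|g_{t,i}|>\Lambda_R\}\le1+C\Lambda_R\sqrt{\omega_{t'}}\sum_{t>t'}\frac{r_{t,i}}{\sqrt{V_{t-1,i}}}\le C.$$
If there is no such time, the sum is zero. Hence $\mathbb E\sum_{t<\tau_R}\theta_{t,i}\hat r_{t,i}\le C$.

Define
$$\varphi_t=\sum_i\theta_{t,i}\Big(R^{-\nu/4}\bar r_{t,i}+\sqrt{\bar r_{t,i}\hat r_{t,i}}\Big).$$
Cauchy–Schwarz and Part 2 of Lemma C.1 give
$$\mathbb E\sum_{t<\tau_R}\varphi_t\le C\sqrt J. \tag{12}$$

**Step 2: a refined bound on the bias.** Splitting at $|g_{t,i}|=\Lambda_R$ gives $\psi_{t,i}\le\Lambda_R\bar r_{t,i}+\sigma_t\sqrt{\hat r_{t,i}}$. Since $\min\{a,x+x'\}\le\sqrt{ax}+x'$ for nonnegative numbers,
$$b_t\le\sum_i\theta_{t,i}\Big(\sqrt{\|\nabla_t\|\Lambda_R}\;\bar r_{t,i}+\sigma_t\sqrt{\bar r_{t,i}\hat r_{t,i}}\Big).$$
Let $\mathcal J$ be the set of integers $j$ with $(1-\frac{\nu}{2q})J\le j<J$, and write $t_j=\tau_{2^j}$. For $j\in\mathcal J$ and $t<t_{j+1}$, we have $\sigma_t\le C2^{jq/2}$. Because $q\ge2$, we also have
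$$\sqrt{\|\nabla_t\|\Lambda_R}\le CR^{(1-\nu)/2+q/4}\le CR^{q/2-\nu/2}\le C2^{jq/2}R^{-\nu/4}.$$
Thus
$$b_t\le C2^{jq/2}\varphi_t\qquad(j\in\mathcal J,\ t<t_{j+1}). \tag{13}$$

**Step 3: counting doublings.** On $\{\tau_R<\infty\}$, define for $j\in\mathcal J$
$$X_j=1+\sum_{t=t_{j-1}}^{t_j-1}r_t,\qquad Y_j=\sum_{t=t_j}^{t_{j+1}-1}\varphi_t.$$
Set both to zero off this event. Part 1 of Lemma C.1, with $\gamma>1$, and (12) give
$$\mathbb E\sum_jX_j\le CJ,\qquad\mathbb E\sum_jY_j\le C\sqrt J.$$

Estimate (11) needs only $\nu>0$, and for large $J$ it applies to all the levels involved. On $\{\tau_R<\infty\}$ it gives $F_{t_j}^\nu-F_{t_{j-1}}^\nu\ge c2^{j\nu}$. By (1), $2^{2j\nu}\le Ct_j^{2\lambda}X_j$. Therefore
$$t_j^{-\kappa}\le C2^{-j\kappa\nu/\lambda}X_j^\chi,\qquad\chi:=\frac{\kappa}{2\lambda}.$$
Also $F_{t_{j+1}}-F_{t_j}\ge2^{j-1}$. Apply (6) at level $2^{j+1}$, and use (13) and $q/2-\kappa\nu/\lambda=1$. Dividing by $2^{j-1}$ gives
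$$1\le C2^{-j}N_{2^{j+1}}+CX_j^\chi Y_j .$$
One of the two terms is at least $1/2$. After enlarging $C$,
$$\mathbf 1\{\tau_R<\infty\}\le C2^{-j}N_{2^{j+1}}+C\big(X_j^\chi Y_j\big)^{1/(1+\chi)}.$$
Sum over $j\in\mathcal J$ and take expectations. By Part 3 of Lemma C.1, the first terms contribute at most $C$. Hölder's inequality for the second terms gives
$$|\mathcal J|\;\mathbb P(\tau_R<\infty)\le C+CJ^{(\chi+1/2)/(1+\chi)}.$$
For large $J$ we have $|\mathcal J|\ge cJ$, and the exponent on the right is less than one. Hence $\mathbb P(\tau_{2^J}<\infty)\to0$, which proves the lemma. ∎

### C.6 Proofs of Theorems 3.2 and 3.3

In both theorems $\delta>0$, and we take $T=\infty$. By Lemmas 4.2 and 4.3, $\sup_tF_t<\infty$ almost surely. So almost every path has $\tau_R=\infty$ for some integer $R$. By (4), (6), (9) and Lemma C.1, almost surely
$$\sigma^*:=\sup_t\sigma_t<\infty,\qquad\sum_t\zeta_t<\infty,\qquad y_t\to0.$$
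The series $\sum_t\eta_t(\|g_t\|-\mathbb E_t\|g_t\|)$ also converges almost surely. Indeed, its restriction to $t<\tau_R$ is an $L_2$-bounded martingale, because $\sum_t\eta_t^2<\infty$.

**A window estimate.** We have $\|y_j\|\le\beta_1\|y_{j-1}\|+(1-\beta_1)\eta_j\|g_j\|/\mu$. Summing gives
$$\sum_{j=t}^{n-1}\|y_j\|\le\frac{\beta_1}{1-\beta_1}\|y_{t-1}\|+\frac1\mu\sum_{j=t}^{n-1}\eta_j\|g_j\|\le o(1)+\frac{\sigma^*}\mu\sum_{j=t}^{n-1}\eta_j,$$
where $o(1)\to0$ almost surely as $t\to\infty$, uniformly in $n\ge t$. Moreover, $\|\nabla_{j+1}-\nabla_j\|\le CF_j^\rho\|y_j\|$.

Fix $a>0$, and let $n(t)$ be the least $n\ge t$ with $\sum_{j=t}^n\eta_j\ge a$. There are a finite random variable $\Xi$ and a random sequence $\varepsilon_t\to0$, neither depending on $a$, such that
$$\|\nabla_j-\nabla_t\|\le\varepsilon_t+a\Xi\qquad(t\le j\le n(t)).$$
Put $W_t=\sigma^*+\mu+\max_{i,\ t\le j\le n(t)}\sqrt{v_{j,i}}$. The definition of $\zeta_j$ gives $\eta_j\|\nabla_j\|^2\le W_t\zeta_j$ on this window. Comparing $\nabla_t$ with the smallest gradient in the window yields
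$$\|\nabla_t\|\le\varepsilon_t+a\Xi+\Big(\frac{W_t}a\sum_{j\ge t}\zeta_j\Big)^{1/2}. \tag{14}$$

**Proof of Theorem 3.2.** Since $\gamma>1$, Property 2 gives $\mathbb E\sum_{t<\tau_R}\omega_t\|g_t\|^2<\infty$. Hence $\sup_{t,i}v_{t,i}<\infty$ almost surely, and $W_t$ is bounded. In (14), let $t\to\infty$ and then $a\to0$. This gives $\nabla_t\to0$. The boundedness of $W_t$ also gives $\sum_t\eta_t\|\nabla_t\|^2<\infty$, so $T\eta_TG_T\to0$ by Kronecker's lemma. ∎

**Proof of Theorem 3.3.** The bound on $\sup_tF(w_t)$ follows from Lemma 4.2 and monotone convergence. By (4), $\sup_t\|\nabla_t\|$ then lies in every $L_p$. It suffices to show that $\nabla_t\to0$ in probability. For $\gamma>1$ this follows from Theorem 3.2.

Let $\gamma=1$. Then $\delta<1/2$, so $n(t)\le2t$ for large $t$. The sequence $jv_{j,i}$ is nondecreasing, so $v_{j,i}\le2v_{2t,i}$ on the window. Moreover,
$$\mathbb E\big[v_{2t,i}\mathbf 1\{\tau_R=\infty\}\big]\le v+\Lambda_R^2,$$
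and $\mathbb P(\tau_R=\infty)\to1$ as $R\to\infty$. Thus $W_t$ is bounded in probability, and the last term of (14) tends to zero in probability. For every $x>0$,
$$\limsup_{t\to\infty}\mathbb P(\|\nabla_t\|>x)\le\mathbb P(a\Xi>x/2).$$
Letting $a\to0$ completes the proof. ∎

## Appendix D Proofs of the Lower Bounds

### D.1 Proof of Theorem 3.4

**An uphill trajectory.** Let $x_t$ be the iterates of Algorithm 1 from $x_1=1$ when it receives $g_t=-t^\lambda$. Then $-m_t\asymp t^\lambda$. Recall that $2\lambda=\gamma-2\delta$. The formula $v_t=\pi_t(v+\sum_{j\le t}\omega_jj^{2\lambda})$ and the proof of Property 2 give
$$v_t\asymp t^{1-2\delta}\quad(\delta<\tfrac12),\qquad v_t\asymp\ln et\quad(\delta=\tfrac12).$$
Hence $x_t$ is strictly increasing, and summing its increments gives
$$x_t\asymp t^\lambda\quad(\delta<\tfrac12),\qquad x_t\asymp t^\lambda/\sqrt{\ln et}\quad(\delta=\tfrac12). \tag{15}$$

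**The oracle.** Let $z$ be uniform on $[0,1]$, and let $p_t\in(0,\frac12]$ be chosen below. Define
$$\mathsf G(x_t,z)=-t^\lambda+\frac{f'(x_t)+t^\lambda}{p_t}\,\mathbf 1\{z\le p_t\},$$
and put $\mathsf G(x,z)=f'(x)$ at all other points. The points $x_t$ are distinct, so $\mathsf G$ depends only on the query point and the sample. It is unbiased, and
$$\mathbb E\,\mathsf G(x_t,z)^2\le C\,\frac{t^{2\lambda}+f'(x_t)^2}{p_t}. \tag{16}$$
At all other points, Lemma B.1 gives $\mathsf G^2\le CF^2\le CF^q$.

Start Adam at $w_1=1$. If $z_j>p_j$ for all $j<t$, then $w_j=x_j$ for all $j\le t$. This event has probability $\prod_{j<t}(1-p_j)$.

**The case $\rho<1$.** Put $a=1/\nu\ge2$ and $f(x)=(1+x^2)^{a/2}$, with $f^*=1$. Then $F=f$ and $|f''|\le a(a-1)F^\rho$, so Assumption 2.2 holds. The definition of $q^*$ gives
$$\lambda aq^*=2\lambda(a-1)+1.$$
For $\epsilon\in(0,\frac12]$, choose
$$p_t=\epsilon\,t^{-1-\lambda a(q-q^*)/2}.$$
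By (15) and (16),
$$\mathbb E\,\mathsf G(x_t,z)^2\le C\,\frac{t^{2\lambda(a-1)}}{p_t}=\frac C\epsilon\,t^{\lambda a(q+q^*)/2}\le\frac C\epsilon\,F(x_t)^q.$$
The last inequality holds if $q>q^*$, and also if $q=q^*$ and $\delta<1/2$. Thus Assumption 2.3 holds with $A=C/\epsilon$.

For (a), choose $\epsilon$ so that $\sum_tp_t\le s$. With probability at least $1-s$, we have $w_t=x_t$ for all $t$, and then $f'(w_t)\to\infty$.

For (b), we have $p_t=\epsilon/t$, so $\prod_{j<t}(1-p_j)\ge(et)^{-2\epsilon}$. Since $f'(x_t)\ge ct^\lambda$,
$$\mathbb E|f'(w_t)|^p\ge ct^{\lambda p-2\epsilon},\qquad\mathbb E\,G_T^p\ge cT^{2\lambda p-2\epsilon}.$$
Both tend to infinity when $\epsilon<\lambda p/2$.

**The case $\rho=1$.** Only (a) is claimed, so $q>2$. Take $f=\cosh$ and $f^*=1$, so that $f''=F$. Let $p_t=s/(2t^2)$. By (15), $F(x_t)$ grows faster than every power of $t$. The right side of (16) is therefore at most $Cs^{-1}F(x_t)^q$. Since $\sum_tp_t<s$, the conclusion follows as before. ∎

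### D.2 Proof of Remark 1

Let $f(w)=w^2/2$ and $w_1=4\eta/\sqrt{\alpha_0}$, and let $s$ be small. Take $g_1=w_1+z$, where $z$ equals each of $\pm s^{-1/2}$ with probability $2s$ and is zero otherwise. Use exact gradients for $t\ge2$. The noise variance is at most $4$, so the constants in the assumptions do not depend on $s$.

On the event $z=s^{-1/2}$, we have $v_t\ge c/s$ for all $t\ge1$, because $\gamma>1$. Hence
$$|w_{n+1}-w_1|\le\sum_{t\le n}|h_tg_t|\le\frac{w_1}4+C\sqrt s\,n^{1/2-\delta}\max_{t\le n}|w_t|.$$
Choose $T$ with $T^{1/2-\delta}\asymp s^{-1/2}$ and $C\sqrt s\,T^{1/2-\delta}\le1/6$. By induction, $|w_t-w_1|\le w_1/2$ for all $t\le T$. Therefore, with probability at least $2s$,
$$G_T\ge w_1^2/4\ge c\,s^{-1/2}T^{-1/2+\delta}.\qquad∎$$
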